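# Randomly Coupled Oscillators Either Forget or Compute Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a fixed, untrained network of randomly coupled damped oscillators can compute when only its input may be chosen. We prove a dichotomy that holds almost surely, at every network size, whenever the slowest free mode is oscillatory. Either the network forgets its initial state along generic inputs, or it evaluates every Boolean circuit in polynomial time. The circuit is supplied as a data-independent input signal, and the answer is read from the position of one oscillator. In the second case the network also fits any labelling of $q$ polynomially separated states with an input of length $O(q\log^3 q)$. When the input matrix has full row rank, the first alternative is exactly the Echo State Property. Crossing the edge of stability then takes the network from functions of the last few bits to the whole class P/poly, with no regime in between.

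## 1. Introduction

Reservoir Computing (RC) uses a dynamical system as a computer without designing or training its dynamics. A long-standing hypothesis says that computational power appears where such a system loses stability (Langton, 1990; Bertschinger & Natschläger, 2004). The evidence comes mostly from simulations and mean-field calculations. It does not tell us what an individual finite network gains at that boundary.

The Randomly Coupled Oscillators (RCO) model of Ceni et al. (2023) makes the question concrete. Its authors ask how far an untrained collection of heterogeneous oscillators can go in processing time series. Their provably stable configuration fails on all their benchmarks, and they suggest that some instability is needed.

In this paper we determine what instability provides. We freeze all the parameters, fix one readout for all tasks, and specify a task by extra input symbols, called a prompt. Our contributions are the following.

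- In Theorem 4.1 we prove that an RCO either forgets along generic inputs or is *efficiently universal*. In the second case it evaluates every circuit of size $S$ in $O(S^8)$ steps and memorises data in nearly linear time. The theorem applies even to one oscillator with one input channel.
- In Proposition 4.2 and Corollary 4.3 we show that, for input matrices of full row rank, the dividing line is exactly the Echo State Property.
- In Proposition 4.4 we show that strong coupling and weak damping each force efficient universality, already with a scalar input.
- In Section 5 we describe the mechanism. Any instability can be turned into exponentially accurate arithmetic on one real number, and that arithmetic suffices to run a circuit.

## 2. Reservoir Computing background

Consider a driven system $X_{k+1}=G_{u_{k+1}}(X_k)$ with inputs, or *letters*, in $\mathbb R^I$. For a word $w=u_1\cdots u_k$, write $G_w=G_{u_k}\circ\cdots\circ G_{u_1}$. Let $\mathcal K$ be a compact set that every $G_u$ maps into itself.

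**Definition 2.1.** An input sequence is *synchronising* if $\operatorname{diam}G_{u_1\cdots u_k}(\mathcal K)\to0$. The system has the *Echo State Property* (ESP) if this convergence holds uniformly over all inputs. It has the *generic ESP* if the synchronising sequences form a residual set in the product topology.

The *gain* of a state is
$$\operatorname{gain}(X)=\sup_w\|DG_w(X)\|\in[1,\infty].$$

Universality theorems in RC let the reservoir grow with the task and train the readout (Grigoryeva & Ortega, 2018; Gonon et al., 2023). The size also grows in the results for trained oscillators (Lanthaler et al., 2023) and for random weights with learned biases (Williams et al., 2024). Roig et al. (2026) relate driven criticality to universality with a trained readout.

For networks of fixed size, Siegelmann & Sontag (1994) obtain P/poly, and Petrov et al. (2024) obtain universal approximation by prompting. Both design the weights. Sinha & Ditto (1998) compute with chaotic maps by adding threshold control.

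The closest result for random systems is due to Cuchiero et al. (2020). They show that five random vector fields interpolate generic finite data sets, without a bound on the cost. Their system has no drift, so every move can be reversed. In an RCO each step contracts volume by the same factor, and no input can undo another. To our knowledge, polynomial-time universality has not been established for a random recurrent network of fixed size.

## 3. From Randomly Coupled Oscillators to prompted oscillators

### 3.1. Randomly Coupled Oscillators

The RCO has state $X=(y,z)\in\mathbb R^D$, with $D=2N$, and update
$$z'=z+\tau\big(\tanh(Wy+Vu+b)-\gamma\odot y-\varepsilon\odot z\big),\qquad y'=y+\tau z'. \tag{1}$$
Let $A$ be the linear map obtained by deleting the $\tanh$ term. It preserves each plane $(y_j,z_j)$. We assume the following throughout.

- **(A1)** The eigenvalues $\nu_1,\dots,\nu_D$ of $A$ lie in the open unit disc, and those of largest modulus are not real.
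- **(A2)** The $\nu_a$ are nonzero and satisfy no relation $\prod_a\nu_a^{k_a}=1$ with integers $k_a$ not all zero. All entries of $W$ are nonzero. The entries of the first column $v$ of $V$ have distinct nonzero moduli.

Assumption (A1) says that the free oscillators are stable and the slowest one is underdamped. Assumption (A2) holds almost surely when $(\gamma,\varepsilon,W,V)$ has a density. It is preserved when $W$ and $V$ are rescaled.

Exactly one oscillator attains the spectral radius $r$ of $A$, and we give it index 1. Let $E$ be its plane and $P$ the coordinate projection onto $E$. We use a Euclidean norm in which the planes are orthogonal and $A$ is normal. Then $\|A\|=r$ and $A|_E=rR$, where $R$ is an irrational rotation.

Since $\tanh$ is bounded, every large closed ball about the origin is mapped into a strictly smaller ball by all the $G_u$. We fix any such ball $\mathcal K$. A real number used as a letter means an input on the first channel.

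### 3.2. Prompted oscillators

**Definition 3.1.** An RCO is *efficiently universal* if there are an affine function $\operatorname{out}$ of $y_1$ and a constant $C$ with the following two properties.

**(U1) Circuits.** Let $f:\{0,1\}^n\to\{0,1\}$ be computed by a circuit of fan-in two with $S$ nodes, inputs included. There are words $w_0,w_1,w_2$ such that, for every $a\in\{0,1\}^n$, the word
$$w=w_0\,a_1w_1\,a_2w_1\cdots a_nw_1\,w_2$$
has length at most $CS^8$ and satisfies $|\operatorname{out}(G_wX)-f(a)|\le1/4$ for all $X\in\mathcal K$.

**(U2) Memorisation.** Let $0<\Delta,\eta\le1/2$. Let $X_1,\dots,X_q\in\mathcal K$ have $y_1$-coordinates at mutual distance at least $\Delta$. For any labels $d_i\in[-1,1]$, there is one word $w$ of length at most $Cq\log^3(1/(\Delta\eta))$ such that $|\operatorname{out}(G_wX_i)-d_i|\le\eta$ for all $i$.

In (U1) the data bits enter unencoded, and the prompts do not depend on them. In (U2) the $X_i$ may be the states reached after reading $q$ time series of any lengths, so that a common suffix performs the classification.

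### 3.3. Comparison with Leaky-ESNs

Ceni et al. (2023) recover the Leaky-ESN by setting $\varepsilon\equiv1/\tau$ and $\gamma\equiv1$. That model has no oscillatory free mode, and it can lack both the ESP and efficient universality.

Take $\tau<1$, an invertible $V$, and a matrix $W$ with positive entries and spectral radius above one. The constant input with $Vu+b=0$ makes the origin unstable, so the ESP fails. Every $G_w$ preserves the coordinatewise order of positions. Three ordered states therefore cannot receive the labels $0,1,0$, and (U2) fails too.

## 4. Stability and computational power

**Theorem 4.1.** *Every RCO satisfying (A1) and (A2) has exactly one of the following properties.*

1. *It has the generic ESP. In this case, i.i.d. inputs with full support are almost surely synchronising.*
2. *It is efficiently universal.*

*The second alternative holds if and only if the states of infinite gain are dense in $\mathcal K$.*

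The proof is given in Appendix E and rests on Appendices A–D.

The prompts need only finite precision. Put $M\asymp S^2$ in (U1) and $M\asymp\log(1/(\Delta\eta))$ in (U2). Each letter has magnitude $O(M)$ and $O(M)$ bits, and state noise of size $2^{-CM}$ per step is tolerated.

In particular, suppose that $\Delta\ge q^{-O(1)}$ and $\eta$ is fixed. The prompt in (U2) then has $O(q\log^4q)$ bits and tolerates polynomially small noise. There are $2^q$ labellings by $\pm1$, so this description length is optimal up to logarithmic factors.

**Proposition 4.2.** *If $\operatorname{rank}V=N$, the generic ESP is equivalent to the ESP. Such an RCO is thus efficiently universal if and only if it lacks the ESP.*

The proof is given in Appendix F.

**Corollary 4.3.** *Let $\operatorname{rank}V=N$. Consider the families of Boolean functions computed in the format of (U1), with a fixed affine readout and words of polynomial length. If the RCO has the ESP, each such family depends only on a bounded number of final bits. Otherwise these families are exactly those in P/poly, the class with circuits of polynomial size.*

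*Proof.* Under the ESP, words that share a long enough suffix give outputs less than $1/2$ apart. Without the ESP, (U1) gives all of P/poly. Conversely, (1) is uniformly Lipschitz. Hence $T$ steps can be simulated with $O(T)$ bits of precision, after clipping the entries of $Vu+b$ at magnitude $O(T)$. ∎

For small $\|W\|$, all the $G_u$ are uniform contractions and the first alternative holds. The second is also easy to reach.

**Proposition 4.4. Sufficient conditions.** *Let $W$ be invertible. For any input dimension, the RCO is efficiently universal in each of the following cases.*

- *Strong coupling: $\tau^2>4\|W^{-1}\|_\infty$.*
- *Weak damping: the eigenvalues of $A$ are $r_je^{\pm i\theta_j}$ with $\theta_j\in(0,\pi)$ and $r_j\ge r_0$. Here $r_0<1$ depends only on $\tau$, $W$ and the $\theta_j$.*

The proof is given in Appendix G.

## 5. From instability to computation

An unstable RCO may expand only one direction while contracting all the others. We therefore keep the whole computation in one real number, stored as a small displacement of oscillator 1.

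**Proposition 5.1.** *Suppose the RCO lacks the generic ESP. Then there is a state $p$ with the following property. For a large integer $M$, define the register*
$$t(X)=2^{4M}\big(y_1(X)-y_1(p)\big).$$
*Let $f$ be a polynomial of degree at most four with coefficients bounded by $2^M$. There is a word $w$ of length $O(M)$, called a gate, such that*
$$|t(G_wX)-f(t(X))|\le2^{-M},\qquad\|G_wX-p\|\le2^{-2M}$$
*whenever $X\in\mathcal K$ and $|t(X)|,|f(t(X))|\le2^M$.*

The proof is given in Appendix C. Instability supplies a saddle, which acts as an amplifier. The rotation of oscillator 1 lets us aim at the saddle from any direction. The curvature of the unstable curve supplies the nonlinearity. Extracting polynomial maps by rescaling near a saddle is an idea from homoclinic bifurcation theory (see Gonchenko et al., 2007).

A single register cannot keep a copy of its argument, so Newton's method is unavailable. Branching is nevertheless cheap.

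**Proposition 5.2.** *For large $m$ and $M\ge Cm$, a sequence of $O(m^2)$ gates computes $t\mapsto|t|$ on $[-2^m,2^m]$ with error $O(2^{-m})$.*

The proof is given in Appendix D. It uses the fact that the passage between two fixed points of a near-identity analytic map is a power law up to an exponentially small error. This near-constancy phenomenon is known from branching processes (Karlin & McGregor, 1968; Dubuc, 1982), and we prove the version that we need.

Absolute values give lookup tables, and lookup tables operate a queue stored in the digits of the register. The digit encoding is in the spirit of Siegelmann & Sontag (1994).

## 6. Conclusion and future works

For almost every RCO with an oscillatory slowest mode, the loss of generic forgetting coincides with the onset of efficient universal computation. This gives the edge-of-stability hypothesis an exact form for individual finite networks.

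The result concerns expressiveness. The prompts are built from knowledge of the weights, and we make no claim about learning them. The constants depend on the network and are not controlled in $N$ or near the edge. General circuits use exponentially fine precision. It remains open whether prompts of bounded amplitude suffice, and how far the exponent 8 can be lowered.

## References

Albertini, F., Sontag, E. D., and Maillot, V. Uniqueness of weights for neural networks. In *Artificial Neural Networks for Speech and Vision*, 1993.

Bertschinger, N. and Natschläger, T. Real-time computation at the edge of chaos in recurrent neural networks. *Neural Computation*, 16, 2004.

Ceni, A., Cossu, A., Liu, J., Stölzle, M., Della Santina, C., Gallicchio, C., and Bacciu, D. Randomly coupled oscillators for time series processing. *ICML Workshop on New Frontiers in Learning, Control, and Dynamical Systems*, 2023.

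Cuchiero, C., Larsson, M., and Teichmann, J. Deep neural networks, generic universal interpolation, and controlled ODEs. arXiv:1908.07838, 2020.

Dubuc, S. Étude théorique et numérique de la fonction de Karlin–McGregor. *J. Analyse Math.*, 42, 1982.

Gonchenko, S., Turaev, D., and Shilnikov, L. Homoclinic tangencies of arbitrarily high orders in conservative and dissipative two-dimensional maps. *Nonlinearity*, 20, 2007.

Gonon, L., Grigoryeva, L., and Ortega, J.-P. Approximation bounds for random neural networks and reservoir systems. *Ann. Appl. Probab.*, 33, 2023.

Grigoryeva, L. and Ortega, J.-P. Echo state networks are universal. *Neural Networks*, 108, 2018.

Jakubczyk, B. and Sontag, E. D. Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. *SIAM J. Control Optim.*, 28, 1990.

Jurdjevic, V. and Kupka, I. Control systems on semi-simple Lie groups and their homogeneous spaces. *Ann. Inst. Fourier*, 31, 1981.

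Karlin, S. and McGregor, J. Embedding iterates of analytic functions with two fixed points into continuous groups. *Trans. Amer. Math. Soc.*, 132, 1968.

Langton, C. G. Computation at the edge of chaos. *Physica D*, 42, 1990.

Lanthaler, S., Rusch, T. K., and Mishra, S. Neural oscillators are universal. *NeurIPS*, 2023.

Petrov, A., Lamb, T. A., Paren, A., Torr, P. H. S., and Bibi, A. Universal in-context approximation by prompting fully recurrent models. *NeurIPS*, 2024.

Roig, A., Muñoz, M. A., and Morales, G. B. Driven criticality links universal computation and optimal representations. arXiv:2607.21232, 2026.

Rota, G.-C. and Strang, G. A note on the joint spectral radius. *Indag. Math.*, 22, 1960.

Siegelmann, H. T. and Sontag, E. D. Analog computation via neural networks. *Theoret. Comput. Sci.*, 131, 1994.

Sinha, S. and Ditto, W. L. Dynamics based computation. *Phys. Rev. Lett.*, 81, 1998.

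Williams, E., Payeur, A., Ryoo, A. H.-W., Jiralerspong, T., Perich, M. G., Mazzucato, L., and Lajoie, G. Expressivity of neural networks with random weights and learned biases. arXiv:2407.00957, 2024.

## A. Steering the network

Constants depend only on the network and on $\mathcal K$. The constant $\vartheta\in(0,1)$ may be increased from line to line.

With $\kappa_j=\tau/(1-\tau\varepsilon_j)$, equation (1) reads $G_u=A\circ K_u$, where
$$K_u(y,z)=\big(y,\;z+\kappa\odot\tanh(Wy+Vu+b)\big).$$
Let $Z_j$ be the linear map that sends $(y,z)$ to $\kappa_j(Wy)_j\,\partial_{z_j}$. Then
$$DG_u=A\Big(\mathrm{Id}+\sum_js_jZ_j\Big),\qquad s_j=\tanh'\big((Wy+Vu+b)_j\big). \tag{2}$$
Each $G_u$ is a diffeomorphism with Jacobian determinant $\det A$.

We admit an extra letter $\infty$, defined by
$$G_\infty(X)=\lim_{u\to+\infty}G_u(X)=X_*+A(X-X_*),$$
where $X_*\in\mathcal K$ is its fixed point. The convergence is exponentially fast on bounded sets, with all derivatives. The new letter therefore does not change the gain.

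The first and second derivatives of $G_u(X)$ are bounded. This gives the following *rounding principle*. On $\mathcal K$, the map of a word of length $O(m)$ changes by at most $2^{-m}$ if we replace $\infty$ by $Cm$, round the letters to $Cm$ bits, and add noise of size $2^{-Cm}$ at each step.

A *jet* is a triple $\zeta=(X,J,a)\in\mathbb R^D\times GL_D\times\mathbb R^D$. Writing $J_1$ for the first column of $J$, a diffeomorphism $F$ acts on jets by
$$F\cdot\zeta=\big(F(X),\;DF(X)J,\;DF(X)a+D^2F(X)(J_1,J_1)\big).$$

**Lemma A.1.** *For each jet $\zeta$, there is a word of real letters at which the map $w\mapsto G_w\cdot\zeta$ is a submersion into the corresponding level set of $\det J$.*

*Proof.* We use the maximal rank method of Jakubczyk & Sontag (1990). Choose a word $w$ at which the rank is maximal among words of all lengths. The rank is constant near $w$, so a neighbourhood of $w$ is mapped onto a submanifold $\mathcal M$.

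A vector field on $\mathbb R^D$ induces a field on jets. The value of the induced field depends linearly on the second-order Taylor polynomial at the base point. Let $\mathfrak h$ be the Lie algebra of fields whose induced field is tangent to $\mathcal M$.

Append a word $w'$ and a letter $u$ to the words near $w$. Differentiating in $u$ cannot raise the rank. Hence $\mathfrak h$ contains the pullback by $G_{w'}$ of
$$DG_u^{-1}\partial_uG_u=\sum_j\kappa_jv_j\tanh'\big((Wy+b)_j+v_ju\big)\,\partial_{z_j}.$$
Passing to the limit, $\mathfrak h$ also contains the pullback of this field by $G_\infty^k$, for every $k\ge0$.

For any real $h_j$, the $3N$ functions $u\mapsto\tanh^{(l)}(h_j+v_ju)$, with $l=1,2,3$, are linearly independent (compare Albertini et al., 1993). Indeed, the three functions of index $j$ have poles of orders $2,3,4$ at distance $\pi/(2|v_j|)$ from the real axis, and none closer. In a nontrivial combination, the nearest pole belonging to the largest $|v_j|$ cannot cancel.

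Applying this at each point of $\mathcal M$ shows that $\mathfrak h$ contains the pullbacks by $G_\infty^k$ of
$$(Wy)_j^{\,l}\,\partial_{z_j},\qquad l=0,1,2.$$

*Constant fields.* The two eigenvectors of $A$ in plane $j$ can be normalised to have $y_j=1$, and $\partial_{z_j}$ is a multiple of their difference. Thus $\partial_{z_j}$ and $A^{-1}\partial_{z_j}$ span that plane. So $\mathfrak h$ contains all constant fields.

*Linear fields.* It follows that $\mathfrak h$ contains each $A^{-k}Z_jA^k$. In the complex eigenbasis, the two rows of $Z_j$ belonging to plane $j$ have no zero entry. Conjugation multiplies entry $(a,b)$ by $(\nu_b/\nu_a)^k$. By (A2), the ratios with $a\ne b$ are distinct and different from 1. A Vandermonde argument puts every off-diagonal matrix unit in the complexification of $\mathfrak h$. Hence $\mathfrak h\supset\mathfrak{sl}_D(\mathbb R)$.

*Quadratic fields.* The homogeneous quadratic fields in $\mathfrak h$ now form an $SL_D$-invariant space. It contains one nonzero field $\ell(X)^2e$ with $\ell(e)=0$, so it contains all such fields. Their translates also belong to $\mathfrak h$.

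At a jet $(X_0,J,a)\in\mathcal M$, constant fields move $X_0$ freely. Trace-free linear fields centred at $X_0$ move $J$ freely in its level set. The fields $\ell(X-X_0)^2e$ move only $a$, with velocities $2\ell(J_1)^2e$ that span $\mathbb R^D$. Therefore $\mathcal M$ is open in the level set. ∎

Apply the lemma to $(X_*,\mathrm{Id},0)$ and use the implicit function theorem, with the initial state as a parameter.

**Corollary A.2.** *There are a neighbourhood $U$ of $X_*$, an open ball $\mathcal B\subset\mathcal K$, and a nonempty open subset $\mathcal O$ of a nonzero level set of $\det$, with the following property. For all $(X,p',J)\in U\times\mathcal B\times\mathcal O$, some word $w$ of fixed length and bounded letters satisfies $G_w(X)=p'$ and $DG_w(X)=J$.*

We call these *steering words*.

**Lemma A.3.** *If the gain is finite throughout $\mathcal B$, then alternative 1 of Theorem 4.1 holds.*

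*Proof.* The gain is lower semicontinuous. By Baire's theorem it is at most some $C$ on a ball $\mathcal B'\subset\mathcal B$.

Fix $j\ge1$. A long block of letters $\infty$, followed by a steering word, maps $\mathcal K$ to a subset of $\mathcal B'$ of diameter less than $1/j$. A nonempty open set of ordinary words does the same. After any such block, the diameter stays below $C/j$ forever.

The input sequences that contain such a block form an open dense set. This set has probability one for i.i.d. inputs with full support. Now intersect over $j$. ∎

## B. Construction of a saddle

Suppose that the generic ESP fails. By Lemma A.3 we can fix $p\in\mathcal B$ with infinite gain.

**Lemma B.1.** *The map $H$ of some word fixes $p$, and $L=DH(p)$ has eigenvalues $\lambda_1>\dots>\lambda_D>0$ with $\lambda_1>1$. Its leading eigenvector $e_1$ can be normalised so that $y_1(e_1)=1$.*

*Proof.* Let $\Sigma$ be the semigroup of derivatives at $p$ of words that fix $p$. Let $\Sigma^\circ$ consist of the elements that are interior to $\Sigma$ within their determinant level set. It is closed under products.

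Choose $k$ with $G_\infty^k(\mathcal K)\subset U$. By Corollary A.2, $JA^kDG_w(p)\in\Sigma^\circ$ for all words $w$ and all $J\in\mathcal O$. The matrices $DG_w(p)$ are unbounded, and $\mathcal O$ spans the space of all matrices. Hence some element of $\Sigma^\circ$ has trace of modulus above $D$, and so has spectral radius above one.

Perturb this element within its level set so that its eigenvalues are simple and have arguments in $\pi\mathbb Q$. A suitable power is then diagonalisable over $\mathbb R$ with positive eigenvalues, and still lies in $\Sigma^\circ$. A second perturbation separates these eigenvalues and makes $y_1(e_1)\ne0$. ∎

Write $\lambda=\lambda_1$ and $\mu_i=\lambda_i/\lambda$, with $\mu_3=0$ if $D=2$. Let $\xi_i$ denote the coordinates in an eigenbasis $e_1,\dots,e_D$. Following Poincaré's construction of the unstable curve, set
$$F_k(\xi)=H^k(p+\lambda^{-k}\xi).$$

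**Lemma B.2.** *There are $\rho>0$ and an analytic curve $\Gamma$, with $\Gamma(0)=p$ and $\Gamma'(0)=e_1$, such that*
$$F_k(\xi)=\Gamma(\xi_1)+O\big(\vartheta^k(1+\|\xi\|^2)\big)$$
*for all complex $\xi$ with $|\xi_1|\le\rho$ and $\vartheta^k(1+\|\xi\|^2)\le\rho$.*

*Proof.* In the maximum norm of the eigenbasis, $\|DH(p+x)\|\le\lambda(1+C\|x\|)$ for small complex $x$. Work on a ball of small radius $\rho_1$. By induction on $j\le k$, the map $\xi\mapsto H^j(p+\lambda^{-k}\xi)$ has Lipschitz constant at most
$$\lambda^{j-k}\prod_{i<j}(1+2C\rho_1\lambda^{i-k})\le2\lambda^{j-k}.$$
So all the $F_k$ are 2-Lipschitz on that ball. Cauchy's estimates give $F_j(\xi)=p+(L/\lambda)^j\xi+O(\|\xi\|^2)$, uniformly in $j$. Therefore
$$F_{i+j}(\xi)=F_i\big(\lambda^i(F_j(\lambda^{-i}\xi)-p)\big)=F_i(\xi_1e_1)+O\big(\mu_2^j\|\xi\|+\lambda^{-i}\|\xi\|^2\big),$$
as long as $\xi_1$, $\lambda^{-i}\xi$ and the error term are small.

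This shows that $F_k(\xi)$ is a Cauchy sequence. Its limit $\Gamma(\xi_1)$ depends only on $\xi_1$ and equals $F_i(\xi_1e_1)+O(\lambda^{-i})$. Taking $i=\lfloor k/2\rfloor$ and $j=k-i$ gives the estimate. ∎

## C. Proof of Proposition 5.1

Fix $J\in\mathcal O$ such that $(\xi_1,\xi_2)\circ J$ is invertible on $E$. This is possible because a nonzero homogeneous polynomial cannot vanish on all of $\mathcal O$.

**Lemma C.1 (copying).** *Let $\Omega\subset SL(E)$ be compact. For all large $n$, all $g\in\Omega$ and all $p'\in\mathcal B$, some word $w$ of length $n+O(1)$ satisfies*
$$G_w(X)=p'+r^n\big(JgPX+O(\vartheta^n)\big)\qquad(X\in\mathcal K).$$
*The constants may depend on $\Omega$.*

*Proof.* The map $Z=Z_1|_E$ is nilpotent, and it is nonzero because $W_{11}\ne0$. For a rotation $Q$ and $s\in(0,1)$, put $T(Q,s)=\mathrm{Id}+sQ^{-1}ZQ$.

We first show that products of these shears are dense in $SL(E)$, by an argument of Jurdjevic–Kupka (1981) type. Consider the matrices $Y$ such that $e^{sY}$ is a limit of products for all $s\ge0$. They form a convex cone, by the Lie–Trotter formula. The cone contains $Z$ and its conjugate $Z'$ by a quarter turn. The sum $Z+Z'$ generates rotations, which are periodic, so the cone contains $-(Z+Z')$. It therefore contains $\pm Z$ and $\pm Z'$, and their flows generate $SL(E)$.

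The conjugates of $Z$ by rotations through $0,\pi/4,\pi/2$ form a basis of $\mathfrak{sl}(E)$. Products of the three corresponding small shears thus fill an open set submersively. Combined with density, this writes every element of $SL(E)$ as $T(Q_l,s_l)\cdots T(Q_1,s_1)$, at a point where the product is a submersion in $(s_1,\dots,s_l)$.

The implicit function theorem and compactness now give $\epsilon_0>0$ with the following property. Every element of $SO(E)\Omega$ has such a factorisation with $l$ bounded. Moreover, each $Q_i$ may be moved by up to $\epsilon_0$, and the product can be restored with new values $s_i\in[\epsilon_0,1]$.

Since $R$ is irrational, every long enough run of its consecutive powers is $\epsilon_0$-dense in $SO(E)$. We can therefore write
$$R^{-n}g=T(R^{n_l},s_l)\cdots T(R^{n_1},s_1),\qquad n_i=\frac{in}{l+1}+O(1).$$
Choose bounded letters $u_i$ for which the slope of unit 1 at $X_*$ equals $s_i$. Form the word of length $n$ that has $u_i$ in position $n_i+1$ and $\infty$ elsewhere.

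Before each $u_i$, and at the end of the word, all trajectories from $\mathcal K$ lie within $O(\vartheta^n)$ of $X_*$. Also $A^k=r^k(R^kP+O(\vartheta^k))$, and $PZ_j=0$ for $j\ne1$. By (2), the derivative of this word is therefore
$$r^n\big(R^nT(R^{n_l},s_l)\cdots T(R^{n_1},s_1)P+O(\vartheta^n)\big)=r^n\big(gP+O(\vartheta^n)\big),$$
uniformly on $\mathcal K$.

Integrate along the segment from $0$ to $X$. Then append the steering word that takes the image of $0$ to $p'$ with derivative $J$. Its quadratic error is $O(r^{2n})$. ∎

**Lemma C.2 (loading).** *Let $m$ be large, and let $\ell$ be an affine function of $PX$ with coefficients at most $2^m$. Some word $w$ of length $O(m)$ satisfies*
$$\|G_w(X)-\Gamma(\ell(X))\|\le2^{-m}$$
*for all $X\in\mathcal K$ with $|\ell(X)|\le\rho/2$.*

*Proof.* After a negligible change of $\ell$, we may assume $\|\nabla\ell\|\ge2^{-2m}$. Take $n=Cm$ with $C$ large. Choose $k\asymp n$ such that
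$$\Lambda=\lambda^kr^n\in\big[\|\nabla\ell\|,\,\lambda\|\nabla\ell\|\big).$$
There is a $g$ in a fixed compact subset of $SL(E)$ with $\Lambda\,\xi_1(JgPX)=\ell(X)-\ell(0)$.

Apply Lemma C.1 with $p'=p+\lambda^{-k}\ell(0)e_1$, and then apply $H^k$. The result is $F_k(\xi)$, where $\xi_1=\ell(X)+O(2^m\vartheta^n)$ and $\|\xi\|=O(2^m)$. Lemma B.2 completes the proof. ∎

*Proof of Proposition 5.1.* Apply Lemma A.1 to the jet $(p,[e_1\cdots e_D],\Gamma''(0))$. The resulting jets fill an open set. Hence there is a word $w_*$ for which $c_1=P\,DG_{w_*}(p)e_1$ is linearly independent of each of
$$c_2=P\,DG_{w_*}(p)e_2,\qquad c_0=\tfrac12(PG_{w_*}\Gamma)''(0).$$
Define affine coordinates $\pi_1,\pi_2$ by $PX=PG_{w_*}(p)+\pi_1c_1+\pi_2c_0$. Then
$$(\pi_1,\pi_2)\big(G_{w_*}\Gamma(x)\big)=(x,x^2)+O(|x|^3). \tag{3}$$
For large $k$ and small $\xi$, we also have
$$\pi_2\big(G_{w_*}F_k(\xi)\big)=\xi_1^2+d\mu_2^k\xi_2+O\big(\mu_3^k\|\xi\|+\vartheta^k\|\xi\|^2+\|\xi\|^3\big), \tag{4}$$
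with a constant $d\ne0$. The linear part of (4) comes from $DF_k(0)=(L/\lambda)^k$. The quadratic part and the remainder follow from (3), Lemma B.2 and Cauchy's estimates.

Change $f$ by $O(2^{-2M})$ on $[-2^M,2^M]$ so that
$$f(t)=\alpha_0+\alpha_1\big((x^2+\alpha_2)^2+\omega x\big),\qquad x=t-t_0,$$
where $t_0,\alpha_0,\alpha_1^{\pm1},\alpha_2,\omega^{\pm1}$ are all bounded by $2^{O(M)}$. To do so, make the quartic coefficient at least $2^{-7M}$ in modulus, remove the cubic term by a shift, and perturb $\omega$ if necessary.

Set $s=2^{-C_1M}$ and $k=C_2M$, with $1\ll C_1\ll C_2$. The notation $O^*$ hides factors $2^{O(M)}$ that do not depend on $C_1$ or $C_2$. Choose an integer $n$ and a real $\beta$, with $1\le|\beta|^3<1/r$, such that
$$\beta^3r^n=\frac{d\beta_0\mu_2^k}{\omega\lambda^ks^3}. \tag{5}$$
Here $\beta_0\ne0$ is the constant, independent of $\beta$, for which the linear map $g$ defined by
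$$(\xi_1,\xi_2)(Jgc_0)=(\beta,0),\qquad(\xi_1,\xi_2)(Jgc_1)=(0,\beta_0/\beta)$$
has determinant one. This $g$ lies in a fixed compact set. Moreover $n\asymp k$ and $\vartheta^n\le s^3$.

The gate consists of three stages.

*Stage 1.* Load $sx$ with accuracy $s^3$ and apply $w_*$. By (3), the state now satisfies $(\pi_1,\pi_2)=(sx,s^2x^2)+O^*(s^3)$.

*Stage 2.* Apply Lemma C.1 with $n$, $g$ and
$$p'=p+r^n\big(\beta\alpha_2s^2e_1-JgPG_{w_*}(p)\big),$$
and then apply $H^k$. Put $\sigma=\lambda^kr^n\beta s^2$. The state is now $F_k(\xi)$, where
$$\xi_1=\sigma\big(x^2+\alpha_2+O^*(s)\big),\qquad\xi_2=\frac{\sigma\beta_0}{\beta^2s}\big(x+O^*(s)\big),\qquad\|\xi\|=O^*(|\sigma|/s).$$
Equation (5) says that $\sigma=d\beta_0\mu_2^k/(\omega\beta^2s)$, so $\xi$ is small. Apply $w_*$ again. By (4),
$$\frac{\pi_2}{\sigma^2}=(x^2+\alpha_2)^2+\omega x+O^*\big(s+(\mu_3/\mu_2)^k+\vartheta^ks^{-2}+\mu_2^ks^{-4}\big).$$
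Our choice of constants thus gives $\alpha_0+\alpha_1\pi_2/\sigma^2=f(t)+O(2^{-2M})$.

*Stage 3.* Load $2^{-4M}(\alpha_0+\alpha_1\pi_2/\sigma^2)$ with accuracy $2^{-8M}$. Since $y_1(\Gamma(h))=y_1(p)+h+O(h^2)$, the new register equals $f(t)+O(2^{-2M})$. The state lies within $O(2^{-3M})$ of $p$.

Each stage has length $O(M)$. The estimates leave room to apply the rounding principle, which removes the letter $\infty$. ∎

## D. Proof of Proposition 5.2

We first compute $t^{-1/2}$ on $[2^{-m},2^m]$. For small $\epsilon>0$, consider the cubic
$$f(x)=x+x(1-x)c(x),\qquad c(x)=(e^{2\epsilon}-1)(1-x)+(1-e^{-\epsilon})x.$$
It preserves $[0,1]$, with $f'(0)=e^{2\epsilon}$ and $f'(1)=e^{-\epsilon}$. In the coordinate $\zeta=\log\frac{x}{1-x}$, it becomes
$$\phi(\zeta)=\zeta+h(\zeta),\qquad h=\log\frac{1+(1-x)c(x)}{1-xc(x)}.$$
All constants below are independent of $\epsilon$.

On the strip $|\operatorname{Im}\zeta|\le\pi/2$ we have $|x|,|1-x|\le1$ and $|dx/d\zeta|=|x(1-x)|\le e^{-|\operatorname{Re}\zeta|}$. Hence
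$$|h'(\zeta)|\le C\epsilon e^{-|\operatorname{Re}\zeta|}. \tag{6}$$
On the real line, $\epsilon/2\le h\le3\epsilon$, with $h(-\infty)=2\epsilon$ and $h(+\infty)=\epsilon$. Every real orbit $(\zeta_j)$ therefore satisfies $\sum_j\epsilon e^{-|\zeta_j|}\le C$.

By (6), the derivative of any iterate is at most some $C_0$ along complex orbits that stay within distance 1 of a real orbit. By induction, all orbits that start within distance $\rho_0=1/C_0$ of a real point do stay that close. Thus
$$|(\phi^k)'|\le C_0\quad\text{on }|\operatorname{Im}\zeta|\le\rho_0,\text{ for all }k. \tag{7}$$

Let $\chi(\zeta)=\max(\zeta/2,\zeta)$. For real $\zeta$, we have $\chi(\phi(\zeta))-\chi(\zeta)=\epsilon+O(\epsilon e^{-|\zeta|})$. Summing along the orbit gives $\chi(\phi^k(\zeta))=\chi(\zeta)+k\epsilon+O(1)$. Consequently
$$\Theta_k(\zeta):=\phi^{2k}(\zeta-2k\epsilon)-k\epsilon=\zeta/2+O(1)\qquad(\zeta\in\mathbb R,\ |\zeta|\le k\epsilon).$$

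Passing from $\Theta_k$ to $\Theta_{k+1}$ adds one step at each end of the orbit. The first step is taken below $-k\epsilon$, and the last above $k\epsilon/2-O(1)$. By (6) and (7), $\Theta_{k+1}-\Theta_k=O(\epsilon e^{-k\epsilon/2})$. So $\Theta_k$ converges to a function $\Theta$, with error $O(e^{-k\epsilon/2})$ on $|\zeta|\le k\epsilon$. By (7) and Vitali's theorem, $\Theta$ is holomorphic on $|\operatorname{Im}\zeta|<\rho_0$, with $|\Theta'|\le C_0$.

The identity
$$\Theta_k(\zeta+2\epsilon)=\phi^2\big(\Theta_{k-1}(\zeta)+(k-1)\epsilon\big)-k\epsilon$$
gives $\Theta(\zeta+2\epsilon)=\Theta(\zeta)+\epsilon$ in the limit. Thus $\Theta'$ has period $2\epsilon$ and mean $1/2$. Since it is bounded on the strip, its $j$-th Fourier coefficient is $O(e^{-\pi|j|\rho_0/\epsilon})$. On the real line, therefore,
$$\Theta(\zeta)=\zeta/2+c_\epsilon+O(e^{-\pi\rho_0/\epsilon}),\qquad c_\epsilon=O(1).$$

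Take $\epsilon=1/(Cm)$ with $C$ large, and $k=\lceil\epsilon^{-2}\rceil$. Returning to the coordinate $x$, we obtain
$$e^{k\epsilon+c_\epsilon}\big(1-f^{2k}(te^{-2k\epsilon})\big)=t^{-1/2}+O(2^{-m})\qquad(2^{-m}\le t\le2^m).$$
The left side is a composition of $O(m^2)$ gates, with coefficients and values bounded by $2^{O(m)}$. The cubic $f$ is $(1+O(\epsilon))$-Lipschitz on $[-1,2]$. The gate errors thus contribute $2^{O(m)-M}$ in total, which is negligible when $M/m$ is large.

Finally,
$$\big((t^4+2^{-4m})^{-1/2}\big)^{-1/2}=|t|+O(2^{-m}).$$
The intermediate values lie between $2^{-O(m)}$ and $2^{O(m)}$. It suffices to use one quartic gate and then the construction above twice, with $m$ replaced by a large constant multiple of $m$. ∎

## E. Proof of Theorem 4.1

A *fold* is a map $t\mapsto c\pm|t-c|$. It is 1-Lipschitz. By Propositions 5.1 and 5.2 with $M=Cm$, it costs $O(m^3)$ letters, with error $O(2^{-m})$ on a range of size $2^m$.

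**Lemma E.1 (tables).** *Let $c_1\ge10$, $c_{i+1}\ge c_i+10$ and $d_i\in[-1,1]$. Some composition of $2q$ folds maps $c_i+h$ to $d_i+h$ for all $i\le q$ and $|h|\le1$. All intermediate values are $O(c_q)$.*

*Proof.* Suppose that the first $i-1$ intervals are in place, and hence lie in $[-2,2]$. Suppose also that the others have been translated together, so that the $i$-th centre is at some $x\ge9$.

The fold $t\mapsto2-|t-2|$ fixes the placed intervals and sends the others to $4-t$. Next apply $t\mapsto c+|t-c|$ with $c=(d_i-x+4)/2$. Since $5-x\le c\le-2$, this fixes the placed intervals and reflects all the others again.

The remaining intervals have now been translated by $d_i-x$. The $i$-th is in place, and the next centre is at least $d_i+10\ge9$. ∎

Assume that the generic ESP fails. Put
$$\operatorname{out}(X)=\frac{y_1(X)-y_1(p)}{\rho_2},$$
where $\rho_2$ is a small constant. Then $\psi(t)=\operatorname{out}(\Gamma(\rho_2t))$ is $C^1$-close to the identity on $[-3,3]$. Loading $2^{-4M}\ell$ with accuracy $2^{-8M}$ sets the register to $\ell$, within the error bounds of a gate, whenever $|\ell|\le2^M$.

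**Proof of (U2).** Set the register to $10+10(y_1-\min_iy_1(X_i))/\Delta$. Its values on the $X_i$ satisfy the hypothesis of Lemma E.1 and are $O(1/\Delta)$. Apply the table with targets $\psi^{-1}(d_i)/2$, and then load $2\rho_2t$.

Errors add through the folds, so the total error is $O(q2^{-m})$. Since $q=O(1/\Delta)$, it suffices to take $m=O(\log(1/(\Delta\eta)))$. The length is $O(qm^3)$.

**Proof of (U1).** Let $B=100$. We encode a control value $\mathsf s\in\{0,1,2,3\}$ and a queue of bits $x_1,\dots,x_S$ by
$$t=20\,\mathsf s+10\sum_{i=1}^Sx_iB^{1-i}.$$
The word $w_0$ sets the register to zero, from any state in $\mathcal K$.

*Reading a bit.* Suppose that $\|X-p\|\le2^{-2M}$ and the letter $a\in\{0,1\}$ arrives. The state $A^{-1}G_a(X)=K_a(X)$ has the same positions as $X$. Its $z_1$-coordinate is $z_1(K_ap)+O(2^{-2M})$, and $z_1(K_0p)\ne z_1(K_1p)$.

Hence $t(X)$ is an affine function of $PG_a(X)$, and so is $a$ up to an error $O(2^{-2M})$. Neither function depends on $a$. Let $w_1$ set the register to $t/B+10a$. After $n$ bits the queue is $(a_n,\dots,a_1,0,\dots,0)$ and the control is zero, with error $O(2^{-M})$.

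*One queue step.* A step removes $x_1$, appends a bit $x'$, and changes the control to $\mathsf s'$. Here $(\mathsf s',x')$ may be any function of $(\mathsf s,x_1)$. Write $t=20\,\mathsf s+10x_1+h$, so that $0\le h\le10/99$. The new register is
$$B(d+h),\qquad d=\frac{20\,\mathsf s'+10x'B^{1-S}}{B}\in[0,1].$$
It is obtained by adding 10, applying a table with eight entries, and multiplying by $B$. This map is $B$-Lipschitz and costs $O(m^3)$ letters.

*The circuit.* Assign the queue cells to the nodes in topological order, with the inputs first and the output last. One full rotation of the queue evaluates one node: the control collects its two operands, and the result is written when the node's cell passes. So at most $S^2$ steps evaluate the circuit.

The last step also stores $f(a)$ in the control. One more table sends the register to $f(a)+h$, and we then load $\rho_2t$.

The accumulated error is $O(B^{S^2}2^{-m})$. With $m=CS^2$ and $\rho_2$ small, the output is within $1/4$ of $f(a)$. The total length is $O(nM+S^2m^3)=O(S^8)$.

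In both constructions, the rounding principle applies to each gate and each loading word separately. This gives the precision and noise bounds stated after the theorem.

**The alternatives exclude each other.** Assume (U2). For any prefix $w$, the set $G_w(\mathcal K)$ has interior, so it contains two states with different $y_1$. Some continuation drives their outputs more than 1 apart. The sequences along which the diameter exceeds a fixed positive constant infinitely often are therefore residual, and the generic ESP fails.

**The gain criterion.** The constructions above use only one state of infinite gain in $\mathcal B$. Such a state exists if states of infinite gain are dense in $\mathcal K$. Conversely, (U2) makes the gain unbounded on every ball in $\mathcal K$, and Baire's theorem then makes it infinite on a dense set.

Finally, under the generic ESP no state in $\mathcal B$ has infinite gain. Lemma A.3 then gives the statement about i.i.d. inputs. ∎

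## F. Proof of Proposition 4.2

The ESP implies the generic ESP. For the converse, write $\mathbf J(s)$ for the matrix in (2). When $\operatorname{rank}V=N$, the input can produce any slopes $s\in(0,1]^N$ at any state. So the gain is constant, and equals the supremum of the norms of all products of matrices $\mathbf J(s)$ with $s\in[0,1]^N$. Under the generic ESP it is finite, by Theorem 4.1.

Following Rota & Strang (1960), define $|d|=\sup_\Pi\|\Pi d\|$, where $\Pi$ ranges over these products, including the empty one. Each $\mathbf J(s)$ is nonexpansive in this norm. Fix $m$ with $|A^m|\le1/2$.

The difference of two trajectories satisfies $d_{k+1}=\mathbf J(s_k)d_k$. Here $s_{k,j}$ is a secant slope of $\tanh$ over an interval of length $l_{k,j}=|(Wd_k^y)_j|$. It is at most $\tanh(l_{k,j}/2)/(l_{k,j}/2)$.

We claim that, for each $c>0$, the ratio $|d_m|/|d_0|$ is bounded away from 1 over all pairs in $\mathcal K$ with $|d_0|\ge c$. If not, compactness gives limiting sequences $d_k,s_k$ with $|d_m|=|d_0|>0$. In the limit, $s_{k,j}<1$ whenever $l_{k,j}\ne0$. When $l_{k,j}=0$, we can reset $s_{k,j}$ to zero without changing $d_{k+1}$.

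All the slopes are then at most some $\omega\in(0,1)$, and $\mathbf J(s_k)=(1-\omega)A+\omega\,\mathbf J(s_k/\omega)$. Expanding the product gives
$$|d_m|\le\big(1-\tfrac12(1-\omega)^m\big)|d_0|,$$
a contradiction.

Every difference therefore falls below $c$ within a time that does not depend on the input, and stays below $c$ afterwards. This is the ESP. ∎

## G. Proof of Proposition 4.4

By Theorem 4.1, it suffices to show that the gain is infinite everywhere. Since $v_j\ne0$, a scalar letter can set any one chosen slope $s_j$ to 1. Given a tangent vector $d$, we choose the index $j$ that maximises $|(Wd^y)_j|$.

*Strong coupling.* The position components of a tangent trajectory satisfy
$$d_{k+1}=\alpha\odot d_k-\beta\odot d_{k-1}+\tau^2s\odot Wd_k.$$
Here $\alpha_j$ and $\beta_j$ are the trace and determinant of $A$ on plane $j$, so $|\alpha_j|\le2$ and $|\beta_j|\le1$. Put $c=\tau^2/\|W^{-1}\|_\infty>4$. Our choice of letter gives
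$$\|d_{k+1}\|_\infty\ge(c-2)\|d_k\|_\infty-\|d_{k-1}\|_\infty.$$
Start with $d_{-1}=0$ and $d_0\ne0$. By induction, $\|d_{k+1}\|_\infty\ge(c-3)\|d_k\|_\infty$, so the tangent vector grows exponentially.

*Weak damping.* With the $\theta_j$ fixed, the adapted norms can be chosen uniformly equivalent for $r_j\in[1/2,1]$. Suppose that each planar component of $d$ is orthogonal to its $z$-axis. Then $\|d^y\|\asymp\|d\|$. For our choice of letter, $DK_ud-d$ is orthogonal to $d$ and has norm at least $c\|d\|$.

Hence $\|DK_ud\|\ge(1+c')\|d\|$, with $c'>0$ independent of the state and of the $r_j$. After reducing $c'$, the same bound holds when the components are nearly orthogonal to their $z$-axes.

By (A2), the numbers $\theta_1,\dots,\theta_N,\pi$ are rationally independent. Kronecker's theorem and compactness give a $k_0$ such that at most $k_0$ letters $\infty$ bring any $d$ into this nearly orthogonal position. Each block of at most $k_0+1$ letters then multiplies $\|d\|$ by at least $(1+c')r_0^{k_0+1}$. This exceeds one when $r_0$ is close enough to 1. ∎
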